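\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\WD}{\mathrm{WD}}
\newcommand{\dz}{\mathbf d_0}
\newcommand{\one}{\mathbf 1}
\newcommand{\pf}[1]{\vspace{3mm}\noindent\textbf{#1}. }

\begin{document}

\title{\Large\bf A Cubic Law for Augmented Uniform Designs\\ with Continuous Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\emph{Abstract}:
A follow-up experiment has to keep the runs that were already made. We study how uniform the combined design can be under the wrap-around $L_2$-discrepancy (WD), for a fixed number $d\ge2$ of continuous factors. Suppose that an $n$-run uniform design was carried out with $r\ge1$ of the $d$ factors held fixed, and is then augmented to $N$ runs. We prove that the minimum squared WD has the exact order
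\[
N^{-2}(\log N)^{d-1}+(n/N)^3\log^{r-1}(2N/n),
\]
and we identify the leading constant when $N/n\to\infty$ and the second term dominates. Every $n$-run design can be augmented to a design of optimal order with $O(n^3)$ runs, and the exponent $3$ is sharp. For a random initial design, $n^{1+\varepsilon}$ runs suffice with high probability, whereas for $d\ge3$ a constant multiple of $n$ usually does not. For an arbitrary initial design and $N\ge n^{1+\varepsilon}$, the minimum is described by the overfull dyadic boxes, up to a logarithmic power in the threshold that defines them. The upper bounds come from a switching construction that reaches Roth's order for rough target densities close to the uniform one.

\section{Introduction}\label{sec:intro}

A uniform design \cite{F80} spreads its runs over the experimental domain so as to minimize a discrepancy, for instance the wrap-around $L_2$-discrepancy (WD) of Hickernell \cite{H98}. When all $N$ runs in $d$ continuous factors can be chosen freely, the smallest squared WD has order $N^{-2}(\log N)^{d-1}$. The lower bound goes back to the method of Roth \cite{R54}; see \cite{HKP21}. In practice some runs often exist already, and they may have been made with several factors held at a default value.

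Yang, Zhou and Zhang \cite{YZZ19}, continuing \cite{YZZ17}, formalized this situation as \emph{column augmented designs}. For two- and three-level factors they bounded WD from below among follow-up parts with a prescribed level balance, and they searched for good designs numerically. Their formulation raises a basic question. How much uniformity is lost because the first stage cannot be undone, and how many further runs remove the loss?

We answer this question for continuous factors, with no restriction on the follow-up runs. Call a family of designs \emph{order-optimal} if its squared WD is $O(N^{-2}(\log N)^{d-1})$. For fixed $d\ge2$ and $n$ initial runs, the results are as follows.
\begin{enumerate}
\item If the first stage is a uniform design in $m$ factors and $r=d-m\ge1$ factors are held fixed, the minimum squared WD has the order displayed in the abstract for all $N\ge n$. Order-optimality is possible exactly when $N\gtrsim n^3/(\log n)^m$.
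\item For the least favourable initial design, it is possible exactly when $N\gtrsim n^3$.
\item For a random initial design, it is possible with high probability when $N\ge n^{1+\varepsilon}$. If $d\ge3$ and $N=o(n\sqrt{\log n})$, it fails with probability at least $0.9$.
\item For every initial design and $N\ge n^{1+\varepsilon}$, boxes that already contain too many runs are the only obstruction, up to a factor $(\log N)^d$ in the meaning of ``too many''.
\end{enumerate}

Nearby problems have been studied in discrepancy theory. Extensible constructions, most recently \cite{KNP26}, choose the early points themselves. Dwivedi et al.\ \cite{DFGR19} discard a fraction of a random sample, and Smirnov and Vershynin \cite{SV26} move a fraction of it. Both obtain star discrepancy $\mathrm{polylog}(n)/n$. Here no run may be discarded or moved, and we ask for the exact logarithmic power in the $L_2$ sense. A combinatorial relative of the problem is the study of orthogonal arrays with a repeated row \cite{CSV18}.

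A natural approach is to find a density that compensates for the initial runs and then to approximate it by points. For the second step, the theorem of Aistleitner, Bilyk and Nikolov \cite{ABN17} for arbitrary measures gives the power $(\log N)^{2d-1}$ in the squared discrepancy, where we need $(\log N)^{d-1}$. For the classical $L_2$-discrepancy, Ullrich \cite{U26} showed that Roth's order is in fact unattainable for some densities when $d\ge4$. Our main tool, Theorem \ref{th:round}, attains Roth's order for every density that is bounded above and below and lies within $N^{-\varepsilon}$ of the uniform one in $L_1$. It needs no smoothness.

Section \ref{sec:wd} states the bounds for WD. Section \ref{sec:alg} presents the construction and two examples, and Section \ref{sec:con} lists what remains open. All proofs are in Appendix A.

\section{WD criterion for augmented designs}\label{sec:wd}

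Let $\T^d=[0,1)^d$, with addition modulo one and Lebesgue measure $\lambda$. A design is a finite multiset in $\T^d$, identified with its counting measure. A function is identified with the measure having that density. For a finite signed measure $\sigma$, put
\begin{equation}\label{norm}
\|\sigma\|^2=\iint\prod_{i=1}^d\Big(\frac32-|x_i-y_i|(1-|x_i-y_i|)\Big)\,d\sigma(x)\,d\sigma(y)
=\sum_{h\in\mathbb Z^d}w(h)|\hat\sigma(h)|^2 ,
\end{equation}
where $w(h)=\prod_i w_1(h_i)$, $w_1(0)=4/3$, and $w_1(k)=1/(2\pi^2k^2)$ for $k\ne0$. An $N$-run design $X$ has $\WD(X)=\|X-N\lambda\|/N$. The norm is invariant under translations and multiplicative on product measures.

Throughout, $d\ge2$, $N\ge n\ge2$, $L=\log N$ and $\alpha=n/N$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d$ and on parameters declared fixed.

\subsection{Arbitrary initial designs}

\begin{definition}
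For an $n$-run initial design $P$, let
\[
\cE(P,N)=N^2\min\{\WD^2(X):X\supseteq P,\ |X|=N\}.
\]
A design attaining this minimum is an \emph{augmented uniform design}.
\end{definition}

For $j\in\mathbb N_0^d$, let $\cD_j$ be the partition of $\T^d$ into dyadic boxes with side lengths $2^{-j_1},\dots,2^{-j_d}$. We write $|j|=\sum_ij_i$, and $|R|$ for the volume of $R$. A box is \emph{$M$-overfull} if $P(R)>M|R|$. Define
\[
\Lambda(P,M)=\sum_{j}\ \sum_{R\in\cD_j:\ P(R)>M|R|}|R|\,P(R)^2 .
\]

\begin{theorem}\label{th:box}
Every initial design satisfies
\[
\cE(P,N)\gtrsim L^{d-1}+\Lambda(P,2\cdot4^dN).
\]
There is $c=c(d)>0$ such that, for fixed $\varepsilon>0$ and $N\ge n^{1+\varepsilon}$, every initial design also satisfies
\[
\cE(P,N)\lesssim L^{d-1}+\Lambda(P,cN/L^d).
\]
\end{theorem}

Both bounds can be read off from the initial design, without any search over follow-up runs. For column augmentation the logarithmic gap between them can be removed.

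\subsection{Column augmented uniform designs}

Let $d=m+r$ with $r\ge1$, and let $\dz$ be an $n$-run design in the first $m$ factors. By translation invariance, the other $r$ factors may be taken to have been fixed at $0$. So $P=(\dz\ \ \mathbf 0_{n\times r})$. We allow $m=0$, with the convention $\WD(\dz)=0$. Put
\[
H_r(n,N)=\frac{n^3}{N}\log^{r-1}\frac{2N}{n}.
\]

\begin{definition}
Let $\mathcal C_r$ consist of the locally integrable functions $\Psi$ on $\R$ whose distributional derivatives of orders $0,1,\dots,r$ are nonnegative. Set
\[
c_r=\inf_{\Psi\in\mathcal C_r}\int_{\R}\big(1-e^u+\Psi(u)\big)^2e^u\,du .
\]
\end{definition}

\begin{theorem}\label{th:col}
Let $P=(\dz\ \ \mathbf 0_{n\times r})$.

(1) For all $N\ge n$,
\[
L^{d-1}+H_r(n,N)\ \lesssim\ \cE(P,N)\ \lesssim\ L^{d-1}+H_r(n,N)+n^2\WD^2(\dz).
\]
In particular, $\cE(P,N)\asymp L^{d-1}+H_r(n,N)$ if $\dz$ is a uniform design.

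(2) If $N/n\to\infty$ and $L^{d-1}+n^2\WD^2(\dz)=o(H_r(n,N))$, then
\[
\cE(P,N)\sim\Big(\frac43\Big)^m\frac{c_r}{2^r(r-1)!}\,H_r(n,N).
\]
Here $c_1=c_2=1/3$, and $1/3<c_r<\infty$ for $r\ge3$.
\end{theorem}

The relation $H_r(n,N)\lesssim L^{d-1}$ forces $N\ge n^2$ for large $n$, and in that range $\log(2N/n)\asymp L$. Hence a uniform $\dz$ has an order-optimal column augmentation if and only if $N\gtrsim n^3/(\log n)^m$. The order of this threshold does not depend on the number of omitted factors.

\subsection{Least favourable and random initial designs}

\begin{theorem}\label{th:worst}
For all $N\ge n$,
\[
\sup_{|P|=n}\cE(P,N)\asymp L^{d-1}+H_d(n,N).
\]
Thus all $n$-run designs have order-optimal augmentations if and only if $N\gtrsim n^3$. If $N/n\to\infty$ and $N=o(n^3)$, the supremum is asymptotic to $c_dH_d(n,N)/(2^d(d-1)!)$.
\end{theorem}

A Monte Carlo sample is much cheaper to absorb, although a constant factor is not enough for three or more factors.

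\begin{theorem}\label{th:rand}
Let $P$ consist of $n$ independent uniform points.

(1) Fix $\varepsilon>0$. With probability tending to one as $n\to\infty$, we have $\cE(P,N)\lesssim L^{d-1}$ for all $N\ge n^{1+\varepsilon}$.

(2) Let $d\ge3$. There is $c=c(d)>0$ such that, for large $n$ and each $N$ with $n\le N\le cn\log n$, with probability at least $0.9$,
\[
\cE(P,N)\ge c\,(n/N)^2(\log n)^{2d-3}.
\]
\end{theorem}

\subsection{Multi-stage and mixed-level augmented designs}

Different factors may have been neglected at different stages. The losses then add up.

\begin{proposition}\label{pr:multi}
Fix $l$. Let $P$ be the union of $l$ stages, where stage $i$ has $n_i\ge2$ runs, holds $r_i\ge1$ factors fixed, and is a uniform design in the others. Then, for $N\ge\sum_in_i$,
\[
\cE(P,N)\asymp L^{d-1}+\sum_{i=1}^lH_{r_i}(n_i,N).
\]
\end{proposition}

Restricting the factors to finitely many levels adds one more term.

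\begin{proposition}\label{pr:levels}
Let factor $i$ be restricted to the levels $(2k+1)/(2q_i)$, $0\le k<q_i$, and let $q=\min_iq_i\ge2$. If $P$ uses these levels, then the minimum of $N^2\WD^2(X)$ over all $N$-run designs $X\supseteq P$ on these levels has order $N^2/q^2+\cE(P,N)$.
\end{proposition}

So the cubic term is visible once $q$ is of order $\alpha^{-3/2}$. For two or three levels the term $N^2/q^2$ dominates, and our results do not refine the bounds of \cite{YZZ19} in that case.

\section{Construction algorithm and illustrative examples}\label{sec:alg}

The upper bounds are obtained in two steps. We first find a function $g\le N$ for which $\|P-g\|$ is small. We then choose follow-up runs that imitate the density $N-g$. The next theorem carries out the second step without losing any power of the logarithm.

\begin{theorem}\label{th:round}
Fix $\varepsilon\in(0,1)$ and $a\ge1$. Let $g$ be a Borel function on $\T^d$ with
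\[
-aN\le g\le(1-\varepsilon)N,\qquad \int|g|\le N^{1-\varepsilon}.
\]
Then there is a design $Q$ with $\|Q-(N-g)\lambda\|^2\lesssim L^{d-1}$.
\end{theorem}

The construction uses \emph{switches}. Place one run at each corner of a small box, and colour the corners by parity. A switch deletes the runs of one colour and doubles those of the other. We place a box of a given shape at every point of a net. Before any switch is made, the resulting design is a union of translates of the net, so it is order-optimal. The key fact is that a \emph{bounded} number of shapes suffices to cancel the errors that occur.

\vspace{2mm}
\noindent\rule{\textwidth}{0.4mm}\\
\textbf{Algorithm 1}\quad Follow-up runs for the density $N-g$
\begin{enumerate}\itemsep0pt
\item Choose $N_0$ slightly below $N$. Sample the density $N_0-g$ by acceptance and rejection from a scrambled net in dimension $d+1$.
\item Add a family of switches, and set them so that the remaining error is $O(L^d)$ on every box, apart from a part that already has optimal order.
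\item Add a second family of switches, and reduce $O(L^d)$ to $O((\log L)^d)$.
\item Supply the missing uniform mass by an order-optimal design.
\end{enumerate}
\vspace{-3mm}
\rule{\textwidth}{0.4mm}
\vspace{1mm}

Acceptance and rejection driven by a net was analysed by Zhu and Dick \cite{ZD14}. Reserving flexible pieces to remove a later error is the absorption principle of combinatorics \cite{RRS06}. The compensating functions used for Theorem \ref{th:col} are related to Temlyakov's bounded kernels for hyperbolic crosses; see \cite{DTU18}.

\begin{example}\rm
Under the assumptions of Theorem \ref{th:col}(2), the minimum squared WD is asymptotic to
\[
(4/3)^m\alpha^3/6\quad(r=1),\qquad (4/3)^m\alpha^3\log(1/\alpha)/12\quad(r=2).
\]
Write the added factors as $y_i\in[-1/2,1/2)$. For $r=1$, the limiting compensation leaves the slab $|y_1|<\alpha/2$ empty. For $r=2$, it leaves the hyperbolic cross $|y_1y_2|<\alpha/4$ empty and puts extra runs on its boundary.

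The added columns have to be chosen jointly. Suppose that in the follow-up part two of them are independent, with a common distribution $\nu$ symmetric about $0$. The normalized combined design then has a Fourier coefficient $\alpha+(1-\alpha)\hat\nu(1)^2\ge\alpha$ at frequency $(1,1)$ in these columns. So its squared WD is at least of order $\alpha^2$.
\end{example}

\begin{example}\rm
Let $P$ be the full factorial design with $q=2^k$ equally spaced levels, so that $n=q^d$. Put $b(j)=\sum_i(j_i-k)_+$. The nonempty boxes in $\cD_j$ have $P(R)/|R|=n2^{b(j)}$, and they contribute $n^22^{b(j)}4^{-|j|}$ to $\Lambda$ when they are overfull. Summation gives, for $M\ge n$,
\[
\frac{n^3}{q^2M}\lesssim\Lambda(P,M)\lesssim\frac{n^3(\log M)^{d-1}}{q^2M}.
\]
By Theorem \ref{th:box}, the run size needed for an order-optimal augmentation is $n^{3-2/d}$, up to logarithmic factors.
\end{example}

\section{Conclusion and discussion}\label{sec:con}

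For a fixed number of continuous factors, an omitted factor contributes the cube of the first-stage fraction to the squared WD. Each further omitted factor multiplies this loss by a logarithm. No initial design needs more than $O(n^3)$ runs to recover the optimal order.

Several questions remain. For $r\ge3$, the constant $c_r$ is given only by a one-dimensional convex problem. For random initial designs with $d\ge3$, there is a gap between the two parts of Theorem \ref{th:rand}. We do not know whether the factor $L^d$ in Theorem \ref{th:box} is needed when $N\ge n^{1+\varepsilon}$. Finally, the constants in Algorithm 1 are large, and we make no claim about its performance at small run sizes.

\section*{Appendix A}

We prove Theorem \ref{th:round} first, since the other upper bounds depend on it.

A box is a product of half-open intervals in $[0,1)^d$. Let $|\sigma|_*=\sup_B|\sigma(B)|$, the supremum being over boxes, and let $\|\sigma\|_1$ be the total variation. An arc of the circle with independent uniform endpoints contains both $x$ and $y$ with probability $\frac12-|x-y|(1-|x-y|)$. Hence
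\begin{equation}\label{arcs}
\|\sigma\|^2=\int\sigma(B)^2\,d\varpi(B),
\end{equation}
where $\varpi$ is a product measure under which each side of $B$ is the whole circle (mass one) or such a random arc (mass one). Each of these sets is a disjoint union of at most $2^d$ boxes. Therefore
\[
|\sigma(\T^d)|\le\|\sigma\|\lesssim|\sigma|_*\le\|\sigma\|_1 .
\]
In particular $\cE(P,N)\lesssim N^2$, and we may assume that $N$ is large in all upper bounds.

Let $Q$ be a design of any size and let $g$ be integrable. The size of $P\cup Q$ differs from $N$ by at most $|n-\int g|+\|Q-(N-g)\lambda\|$. Adding or deleting one follow-up run changes the norm by at most $(3/2)^{d/2}$. Thus
\begin{equation}\label{transfer}
\cE(P,N)^{1/2}\le\|P-g\|+C\Big|n-\int g\Big|+C\|Q-(N-g)\lambda\| .
\end{equation}

A $(t,\ell,s)$-net is a design of $2^\ell$ points in $[0,1)^s$ with exactly $2^t$ points in each dyadic box of volume $2^{t-\ell}$. We use the following standard facts \cite[Chapter 4]{N92}.
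\begin{itemize}\itemsep0pt
\item There is $t=t(d)$ such that $(t,\ell,d+1)$-nets exist for all $\ell\ge t$. We fix this $t$.
\item Projections of nets are nets. The part of a net in a dyadic box of volume $2^{-k}\ge2^{t-\ell}$ is, after rescaling, a $(t,\ell-k,s)$-net.
\item Every $(t,\ell,s)$-net $Y$ satisfies $|Y-2^\ell\lambda|_*\lesssim(1+\ell)^{s-1}$.
\end{itemize}
Owen's scrambling \cite{O95} swaps the two halves of every dyadic interval, in every coordinate, independently with probability $1/2$. A scrambled net is almost surely a net, and each of its points is uniformly distributed.

On the circle, let $\Pi_k$ spread a measure evenly over each dyadic interval of length $2^{-k}$, and let $\Pi_{-1}=0$. Put $D_j=\bigotimes_i(\Pi_{j_i}-\Pi_{j_i-1})$. The first lemma is known \cite{H96,O97,DP13}, and holds for $d=1$ too. We include its short proof.

\begin{lemma}\label{le:net}
(1) A scrambled $(t,\ell,d)$-net $Y$ satisfies $\Ex\|Y-2^\ell\lambda\|^2\lesssim(1+\ell)^{d-1}$.

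(2) For every real $M\ge2$ there is a design $Y$ with $\|Y-M\lambda\|^2\lesssim(\log M)^{d-1}$. If $M$ is an integer, we may take $|Y|=M$.
\end{lemma}

\pf{Proof} For a box $B$ we have $Y(B)=\sum_j\int D_j\one_B\,dY$ in mean square. The term $j=0$ equals $2^\ell|B|$, and the terms with $0<|j|\le\ell-t$ vanish. Different terms are orthogonal. Indeed, if $j_i>j_i'$, then flipping binary digit $j_i$ of coordinate $i$ preserves the law of $Y$, reverses the sign of term $j$, and fixes term $j'$.

The function $D_j\one_B$ is bounded by one and is supported on at most $4^d$ boxes of $\cD_j$. If $|j|>\ell-t$, each of them holds at most $2^t$ points, so term $j$ has second moment $O(2^{\ell-|j|})$. Summing gives $\Ex(Y(B)-2^\ell|B|)^2\lesssim(1+\ell)^{d-1}$ for every box $B$. Now (1) follows from (\ref{arcs}).

For (2), take the least $\ell\ge t$ with $2^\ell\ge M$. Keep the points with $x_1<M2^{-\ell}$, and stretch the first coordinate to $[0,1)$. Boxes correspond to boxes, so the same estimate applies. The size is corrected as in (\ref{transfer}).

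\vspace{3mm}
For $\tau\in\mathbb N_0^d$, let $I_\tau=\{i:\tau_i>0\}$. For $I\subseteq I_\tau$, let $v_{\tau,I}$ have coordinates $2^{-\tau_i}$ on $I$ and $0$ elsewhere. The switch of shape $\tau$ is the signed measure
\[
s_\tau=\sum_{I\subseteq I_\tau}(-1)^{|I|}\delta_{v_{\tau,I}} .
\]

\begin{lemma}\label{le:rep}
(1) Suppose that $\mu$ has a density which is constant on the boxes of $\cD_\tau$ and integrates to zero in each variable $x_i$, $i\in I_\tau$. Let $F(x)=\mu([0,x))$. On each $R\in\cD_\tau$, let $f$ equal $2^{|\tau|}$ times the value of $F$ at the upper corner of $R$. Then $\mu=s_\tau*f$.

(2) For every finite signed measure $\sigma$ and every $j$,
\[
\sup_x|D_j\sigma([0,x))|\le\max_{R\in\cD_j}|\sigma(R)|,\qquad
\|D_j\sigma\|^2\lesssim2^{-|j|}\sum_{R\in\cD_j}\sigma(R)^2 .
\]
\end{lemma}

\pf{Proof} The function $F$ vanishes when some $x_i=0$, and also when $x_i=1$ for some $i\in I_\tau$. So on $R$ the alternating sum $s_\tau*f$ is the inclusion--exclusion formula for $2^{|\tau|}\mu(R)$, even when a shift wraps around. This proves (1).

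Apply (1) to $\mu=D_j\sigma$ with $\tau=j$. Group the boxes of $\cD_j$ into families of $2^{|I_j|}$ siblings, which have the same parent interval in each coordinate of $I_j$. At the upper corner of the lowest sibling, $F$ is an average of the numbers $\pm\sigma(R)$ over the family. At all other grid points $F$ vanishes. Since $F$ is multilinear on each box, the first bound follows. Moreover $w(h)|\hat s_j(h)|^2\lesssim4^{-|j|}$ for all $h$. So $\|D_j\sigma\|^2\lesssim4^{-|j|}\int f^2$, which gives the second bound.

\vspace{3mm}
Put $\beta=1/(2d+2)$. Call $\sigma$ \emph{$\delta$-sparse} if $\|\sigma\|_1\le N^{1-\delta}$ and
\begin{equation}\label{sparse}
|\sigma(R)|\le(1+N|R|)^{1-\beta}L^{d+1}\quad\text{for all dyadic boxes }R .
\end{equation}

\begin{lemma}\label{le:switch}
Fix $\delta,\eta\in(0,1)$, and let $N$ be large. For every $\delta$-sparse $\sigma$ there are a design $Z$, a real number $M$ with $|M|\le\eta N$, and a signed measure $\rho$ such that
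\[
\|Z-M\lambda+\sigma-\rho\|^2\lesssim L^{d-1},\qquad
\|\rho\|_1\le N^{1-\beta\delta/6},\qquad
|\rho|_*\lesssim\log^d(L+|\sigma|_*).
\]
\end{lemma}

\pf{Proof} \emph{Fine scales.} Let $J=\lfloor(1-\delta/3)\log_2N\rfloor$. For $|j|>J$, Lemma \ref{le:rep}(2) and sparsity give $\|D_j\sigma\|^2\lesssim2^{-|j|}N^{1-\delta}N^{\delta/3}L^{d+1}$. Hence
\begin{equation}\label{tail}
\sum_{|j|>J}\|D_j\sigma\|\lesssim N^{-\delta/6}L^{2d}\le1 .
\end{equation}
The kernel in (\ref{norm}) is uniformly continuous, so $\Pi_k^{\otimes d}\sigma\to\sigma$ in norm. Thus $\sigma=\sum_jD_j\sigma$.

\emph{Grouping the other scales.} Let $p=\lceil\beta\delta\log_2N/(12d)\rceil$. Give each $j$ with $0<|j|\le J$ the type $\tau$ defined by $\tau_i=p\lceil j_i/p\rceil$. There are $O(1)$ types, and
\[
I_\tau=I_j,\qquad 2^{|\tau|-|j|}\le N^{\beta\delta/12},\qquad 2^{|\tau|}\le N^{1-\delta/4}.
\]
Let $\sigma_\tau$ be the sum of the $D_j\sigma$ of type $\tau$. Lemma \ref{le:rep}(1) gives $\sigma_\tau=s_\tau*f_\tau$. The sum has $O(L^d)$ terms, so Lemma \ref{le:rep}(2) yields
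\begin{equation}\label{fbound}
2^{-|\tau|}\|f_\tau\|_\infty\lesssim L^d|\sigma|_*,\qquad
\|f_\tau\|_\infty\lesssim N^{1-\beta\delta/4}L^{2d+1}\le N^{1-\beta\delta/5}.
\end{equation}
For the second bound we used (\ref{sparse}) and $N2^{-|j|}\ge N^{\delta/3}$. Together they give $|\sigma(R)|\lesssim2^{-|j|}N^{1-\beta\delta/3}L^{d+1}$ for $R\in\cD_j$.

\emph{Setting the switches.} Choose $\ell$ with $2^\ell\asymp N$ and $M':=\sum_\tau2^{|I_\tau|+\ell}\le\eta N/2$. By Lemma \ref{le:net}(1), there is a $(t,\ell,d+1)$-net $Y$ whose projection $\bar Y$ to $\T^d$ satisfies $\|\bar Y-2^\ell\lambda\|^2\lesssim L^{d-1}$. Define
\begin{align*}
S_\tau&=\sum_{(x,z)\in Y:\ z<2^{-\ell}|f_\tau(x)|}\operatorname{sgn}(f_\tau(x))\,\delta_x,\\
Z&=\sum_\tau\sum_{I\subseteq I_\tau}\delta_{v_{\tau,I}}*\big(\bar Y-(-1)^{|I|}S_\tau\big),\qquad
\rho=\sum_\tau s_\tau*(f_\tau-S_\tau).
\end{align*}
Since $|S_\tau|\le\bar Y$, the measure $Z$ is a design. With $M=M'+\sigma(\T^d)$ we have $|M|\le\eta N$ and
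\[
Z-M\lambda+\sigma-\rho=\sum_\tau\sum_{I\subseteq I_\tau}\delta_{v_{\tau,I}}*(\bar Y-2^\ell\lambda)+\sum_{|j|>J}D_j\sigma .
\]
With (\ref{tail}), this proves the first estimate. The net property gives $\|S_\tau\|_1\le2^t+2\|f_\tau\|_\infty$, so the second estimate follows from (\ref{fbound}).

\emph{The new error on boxes.} Let $B$ be a box inside some $R\in\cD_\tau$, and let $\zeta\le1$ be the value of $2^{-\ell}|f_\tau|$ on $R$. Then
\[
|(f_\tau-S_\tau)(B)|=|(Y-2^\ell\lambda)(B\times[0,\zeta))| .
\]
Take the largest $k\ge0$ with $2^{-k}\ge\zeta$ and $|\tau|+k\le\ell-t$. The part of $Y$ in $R\times[0,2^{-k})$ is a rescaled net with at most $\max(2^t,2^{1-|\tau|}\|f_\tau\|_\infty)$ points. By (\ref{fbound}) and the discrepancy bound for nets, the displayed error is $O(\log^d(L+|\sigma|_*))$.

For a general box $B=\prod_iB_i$, the number $(s_\tau*(f_\tau-S_\tau))(B)$ is the integral against $f_\tau-S_\tau$ of
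\[
\prod_{i\in I_\tau}\big(\one_{B_i}(x_i)-\one_{B_i}(x_i+2^{-\tau_i})\big)\prod_{i\notin I_\tau}\one_{B_i}(x_i).
\]
Each factor in the first product is a difference of the indicators of two arcs of length $2^{-\tau_i}$. So the integrand is a signed sum of at most $4^d$ indicators of boxes, each lying inside one box of $\cD_\tau$. The third estimate follows.

\pf{Proof of Theorem \ref{th:round}} Take $2^\ell\in[(a+1)N,2(a+1)N)$ and $k=O(1)$ with $2^{\ell-k}\le\varepsilon N/2$. Let $N_0\in[(1-\varepsilon)N,(1-\varepsilon/2)N]$ be a multiple of $2^{\ell-k}$. Then $0\le N_0-g\le2^\ell$. For a scrambled $(t,\ell,d+1)$-net $Y$, put
\[
Q_0=\{x:(x,z)\in Y,\ 2^\ell z<N_0\},\qquad
Q_1=\{x:(x,z)\in Y,\ 2^\ell z<N_0-g(x)\},
\]
and $\sigma=Q_1-Q_0+g$.

Given the scrambling of the last coordinate, $Q_0$ is a union of at most $2^k$ scrambled $(t,\ell-k,d)$-nets. So $\|Q_0-N_0\lambda\|^2\lesssim L^{d-1}$ with probability at least $1/2$. Also $\Ex\|\sigma\|_1\le2\int|g|$, so $\|\sigma\|_1\le N^{1-\varepsilon/2}$ with probability $1-o(1)$.

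We next check (\ref{sparse}). Let $K=2^\ell|R|$. If $K<2^t$, then $|\sigma(R)|\lesssim1$. Otherwise take the largest $p\ge0$ with $2^{t+p(d+1)}\le K$, and cut every side of $R\times[0,1)$ into $2^p$ equal parts. Each resulting cell contains exactly $K2^{-p(d+1)}=O(1)$ points. Condition on the swaps that determine the binary digits defining these cells. Each point is then uniform in its cell, so the contribution of a cell to $\sigma(R)$, namely its count in $Q_1-Q_0$ minus the mean of that count, is bounded and centred.

Index the cells by $(\mathbb Z/2^p\mathbb Z)^{d+1}$, and split them into the $2^{pd}$ cosets of the diagonal subgroup. Cells in one coset differ in every coordinate, so they depend on disjoint sets of the remaining swaps. By Hoeffding's inequality, the sum over a coset exceeds $2^{p/2}L$ in absolute value with probability at most $2e^{-cL^2}$. There are $N^{O(1)}$ pairs of a box and a coset. Hence, with probability $1-o(1)$, all these boxes satisfy
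\[
|\sigma(R)|\le2^{pd+p/2}L\le K^{1-\beta}L .
\]

Fix an outcome with all these properties. Then $\sigma$ is $\varepsilon/2$-sparse. Lemma \ref{le:switch} with $\eta=\varepsilon/8$ gives $Z_1,M_1,\rho_1$ with $|\rho_1|_*\lesssim L^d$. So $\rho_1$ is $\beta\varepsilon/12$-sparse. A second application, to $\rho_1$, gives $Z_2,M_2,\rho_2$ with
\[
\|\rho_2\|\lesssim|\rho_2|_*\lesssim(\log L)^d\lesssim L^{(d-1)/2}.
\]
Finally $M_3=N-N_0-M_1-M_2$ lies in $[\varepsilon N/4,2N]$. Let $Z_3$ be the design of Lemma \ref{le:net}(2) for $M_3$, and let $Q=Q_1+Z_1+Z_2+Z_3$. Then $Q-(N-g)\lambda$ equals
\[
(Q_0-N_0\lambda)+(Z_1-M_1\lambda+\sigma-\rho_1)+(Z_2-M_2\lambda+\rho_1-\rho_2)+\rho_2+(Z_3-M_3\lambda).
\]
Each of the five terms has norm $O(L^{(d-1)/2})$.

\pf{Proof of Theorem \ref{th:box}} \emph{Lower bound.} This is a variant of Roth's method. Let $\psi_j$ be the periodization of $\prod_i(2-2^{j_i}|x_i|)_+$. Then
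\[
|\hat\psi_j(h)|\lesssim\prod_i2^{-j_i}\min(1,4^{j_i}h_i^{-2}),
\]
so $\sum_j|\hat\psi_j(h)|^2\lesssim w(h)$. For an $N$-run design $X$ and $\sigma=X-N\lambda$, Parseval's identity gives $\sum_j\int(\psi_j*\sigma)^2\lesssim\|\sigma\|^2$. On a box $R\in\cD_j$ with $X(R)>2\cdot4^dN|R|$,
\[
\psi_j*\sigma\ge X(R)-4^dN|R|\ge X(R)/2 .
\]
Hence $\|\sigma\|^2\gtrsim\Lambda(X,2\cdot4^dN)$. This is at least $\Lambda(P,2\cdot4^dN)$ when $X\supseteq P$. It is also $\gtrsim L^{d-1}$. Indeed, for each of the $\asymp L^{d-1}$ shapes with $2\cdot4^dN<2^{|j|}\le4^{d+1}N$, all nonempty boxes are overfull, and they contribute at least $2^{-|j|}N\gtrsim1$.

\emph{Upper bound.} On the circle, let $\varphi_k$ be the uniform probability density on the arc of length $2^{-k}$ centred at $0$, and let $\varphi_{-1}=0$. Put
\[
\Delta_j=\bigotimes_i(\varphi_{j_i}-\varphi_{j_i-1}),\qquad
\chi_j=2^{-|j|}\bigotimes_i\varphi_{j_i}.
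\]
Let $M=cN/L^d$, let $P^j$ be the part of $P$ in the $M$-overfull boxes of $\cD_j$, and set
\[
g=\sum_j\Delta_j*(P-P^j).
\]
The terms with $2^{|j|}>M$ vanish. Each of the other $O(L^d)$ terms is bounded by $3^dM$ and has $L_1$-norm at most $2^dn$. So $|g|\le N/2$ for small $c$, and $\int|g|\lesssim nL^d$. As $N\ge n^{1+\varepsilon}$, Theorem \ref{th:round} applies to $g$ with a smaller value of $\varepsilon$. By (\ref{transfer}) and $|n-\int g|\le\|P-g\|$, it remains to show that $\|P-g\|^2\lesssim\Lambda(P,M)$.

For $k\ge1$ and $\xi=2^{-k}h$ we have $\hat\varphi_k(h)-\hat\varphi_{k-1}(h)=\hat\varphi_k(h)(1-\cos\pi\xi)$. Moreover $(1-\cos\pi\xi)/|\xi|\lesssim\min(|\xi|,|\xi|^{-1})$, and $\hat\varphi_0(h)=0$ for $h\ne0$. It follows that
\[
w(h)^{1/2}|\hat\Delta_j(h)|\le b_j(h)|\hat\chi_j(h)|,\qquad\text{where }\sum_jb_j(h)^2\lesssim1 .
\]
Since $\sum_j\hat\Delta_j(h)=1$, the Fourier coefficients of $P-g$ are $\sum_j\hat\Delta_j(h)\widehat{P^j}(h)$. The Cauchy--Schwarz inequality and Parseval's identity now give
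\[
\|P-g\|^2\lesssim\sum_j\int(\chi_j*P^j)^2\lesssim\sum_j\sum_{R\in\cD_j}|R|\,P^j(R)^2=\Lambda(P,M).
\]

\vspace{3mm}
Two more lemmas are needed for Theorem \ref{th:col}.

\begin{lemma}\label{le:profile}
We have $c_1=c_2=1/3$, and $1/3<c_r<\infty$ for $r\ge3$. For every $\eta>0$ there are $\kappa\in(0,1)$ and a smooth function $\Phi$, equal to $1-\kappa e^u$ near $-\infty$ and to $0$ near $+\infty$, such that
\[
\Phi^{(r)}(u)\ge-\kappa e^u\ \text{ for all }u,\qquad\int\Phi^2e^u\,du\le c_r+\eta .
\]
\end{lemma}

\pf{Proof} Let $\omega:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For large $T$, the function $\omega(u-T)-1+e^u$ lies in $\mathcal C_r$. So $c_r<\infty$.

Since $\Psi\ge0$, the integral defining $c_r$ is at least $\int_{-\infty}^0(1-e^u)^2e^udu=1/3$, with equality only for $\Psi=(e^u-1)_+$. This function lies in $\mathcal C_2$ but not in $\mathcal C_3$. The admissible functions $1-e^u+\Psi$ form a closed convex subset of $L_2(e^udu)$, so the infimum is attained. This proves the first assertion.

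Convolve a minimizer $1-e^u+\Psi$ with a smooth probability density supported in $[\delta,2\delta]$. We obtain $\Phi_1=1-\kappa_1e^u+\Psi_1$, where $\kappa_1\in(0,1)$, the function $\Psi_1\in\mathcal C_r$ is smooth, and $\int\Phi_1^2e^udu\le e^{2\delta}c_r$. By the Cauchy--Schwarz inequality, $\Phi_1$ and each of its derivatives are $O(e^{-u/2})$. Fix $T$ so large that the $r$th derivative of $\omega(u-T)\Phi_1(u)$ is at least $-\kappa_1e^u/2$ on $[T,T+1]$.

The derivatives of $\Psi_1$ of orders $0,\dots,r-1$ are nonnegative and nondecreasing. So $\Psi_1$ tends to some $b\ge0$ at $-\infty$, and its derivatives of orders $1,\dots,r-1$ tend to $0$. Repeated integration gives the classical representation \cite{W56}
\[
\Psi_1(u)=b+\int_{-\infty}^u\frac{(u-v)^{r-1}}{(r-1)!}\Psi_1^{(r)}(v)\,dv .
\]
Insert the factor $1-\omega(v+T')$ in the integral, and call the result $\Psi_2$. Then $\Psi_2=b$ near $-\infty$, and $\Psi_2^{(r)}\ge0$. As $T'\to\infty$, we have $\Psi_2\to\Psi_1$ uniformly on $(-\infty,T+1]$ and in $C^r[T,T+1]$. For small $\delta$ and large $T'$, the function
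\[
\Phi(u)=\omega(u-T)\,\frac{1-\kappa_1e^u+\Psi_2(u)}{1+b}
\]
has the required properties, with $\kappa=\kappa_1/(1+b)$.

\begin{lemma}\label{le:fold}
Identify $\T^r$ with $[-1/2,1/2)^r$, and let $\sigma$ be a finite signed measure on it. For $x\in[0,1]^r$ and $I\subseteq[r]=\{1,\dots,r\}$, put
\[
G(x)=\sigma\{y:2|y_i|\le x_i\text{ for all }i\},\qquad
G_I(x)=\int\prod_{i\in I}\big(\one_{2|y_i|\le x_i}-x_i\big)\,d\sigma(y).
\]
Then
\[
\|\sigma\|^2\ge\sum_I(4/3)^{r-|I|}2^{-|I|}\int G_I^2 ,
\]
with equality if $\sigma$ is invariant under every coordinate reflection.
\end{lemma}

\pf{Proof} Averaging $\sigma$ over the reflections preserves each $G_I$ and does not increase the norm. For invariant $\sigma$, insert the sine series
\[
\one_{2|y|\le x}-x=\sum_{h\ge1}\frac{2\cos(2\pi hy)}{\pi h}\sin(\pi hx),
\]
and compare Parseval's identity with (\ref{norm}).

\pf{Proof of Theorem \ref{th:col}} \emph{Upper bounds.} Fix $\Phi$ and $\kappa$ from Lemma \ref{le:profile}. If $\alpha$ is bounded away from zero, then $\cE(P,N)\lesssim N^2\lesssim H_r(n,N)$. So let $\alpha$ be small, and put $\xi=\log(1/\alpha)$.

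The function $\gamma(u)=-e^{-u}\Phi^{(r)}(u)$ is bounded, is at most $\kappa$, equals $\kappa$ near $-\infty$, and vanishes for large $u$. On $\T^r$ define
\begin{equation}\label{gdef}
g(y)=N\gamma\Big(\xi+\sum_{i=1}^r\log|2y_i|\Big).
\end{equation}
Its support has volume $O(\alpha\xi^{r-1})$, so $\int|g|\lesssim nL^{r-1}$. For $\sigma=n\delta_0-g$, the function $G$ of Lemma \ref{le:fold} is
\[
G(x)=n\,\Phi\big(\xi+\log(x_1\cdots x_r)\big).
\]
Indeed, both sides equal $n$ on the faces $x_i=0$, and both have mixed derivative $-N\gamma(\xi+\log(x_1\cdots x_r))$. In particular $G(1,\dots,1)=0$, that is, $\int g=n$.

On a face where $k\ge1$ coordinates vary and the others equal $1$, the integral of $G^2$ is
\[
n^2\alpha\int_{-\infty}^{\xi}\Phi(u)^2\frac{(\xi-u)^{k-1}}{(k-1)!}e^u\,du
\ \sim\ \frac{n^2\alpha\,\xi^{k-1}}{(k-1)!}\int\Phi^2e^u\,du .
\]
Expanding the product in $G_I$ expresses it, with bounded coefficients, through the restrictions of $G$ to the faces on which only coordinates in $I$ vary. The full cube occurs only for $I=[r]$, with coefficient one. So Lemma \ref{le:fold} gives, as $\alpha\to0$,
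\begin{equation}\label{gnorm}
\|n\delta_0-g\|^2\sim\frac{H_r(n,N)}{2^r(r-1)!}\int\Phi^2e^u\,du .
\end{equation}
Now regard $g$ as a function on $\T^d$. We have $P-g=(\dz-n\lambda)\otimes\delta_0+\lambda\otimes(n\delta_0-g)$, and so
\begin{equation}\label{split}
\|P-g\|\le(3/2)^{r/2}\,n\WD(\dz)+(4/3)^{m/2}\|n\delta_0-g\| ,
\end{equation}
where the last norm is taken on $\T^r$.

If $N\ge n^{6/5}$, then $\int|g|\le N^{6/7}$, and Theorem \ref{th:round} gives $Q$ with $\|Q-(N-g)\lambda\|^2\lesssim L^{d-1}$. If $N<n^{6/5}$, a Poisson process $Q$ with intensity $N-g$ has
\[
\Ex\|Q-(N-g)\lambda\|^2=(3/2)^d(N-n)\lesssim n^{-3/5}H_r(n,N).
\]
Substituting (\ref{gnorm}) and (\ref{split}) into (\ref{transfer}) proves the upper bound in (1). A uniform $\dz$ with $m\ge1$ has $n^2\WD^2(\dz)\lesssim(\log n)^{m-1}$ by Lemma \ref{le:net}(2). The hypotheses of (2) force $n\to\infty$, so the same substitution, followed by $\eta\to0$, proves the upper bound in (2).

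\emph{Lower bound in (1).} Take $\ell$ with $2\cdot4^d/\alpha<2^\ell\le4^{d+1}/\alpha$. There are $\binom{\ell+r-1}{r-1}$ dyadic boxes $\T^m\times R$ of volume $2^{-\ell}$ with $0\in R$. Each contains all of $P$ and is $2\cdot4^dN$-overfull. Now apply Theorem \ref{th:box}.

\emph{Lower bound in (2).} Let $X$ be optimal, and let $\sigma$ be the marginal of $X-N\lambda$ on the last $r$ factors. By (\ref{norm}), $\cE(P,N)\ge(4/3)^m\|\sigma\|^2$. Let $\Omega=(0,e^{-\sqrt\xi})^r$. Since $G=\sum_IG_I\prod_{i\notin I}x_i$, Lemma \ref{le:fold} gives $\int_\Omega G^2\le(2^r+o(1))\|\sigma\|^2$. It therefore suffices to show that
\[
A:=\frac{(r-1)!}{n^2\alpha\,\xi^{r-1}}\int_\Omega G^2
\]
has lower limit at least $c_r$. Pass to a subsequence on which $A\to A_\infty<\infty$.

For $s\in(-\infty,0)^r$, write $\Sigma s=\sum_is_i$ and
\[
U(s)=G(e^{s_1},\dots,e^{s_r})/n=1-e^{\xi+\Sigma s}+V(s).
\]
Here $nV(s)$ counts the follow-up runs with $2|y_i|\le e^{s_i}$ for all $i$. So $\partial_1\cdots\partial_kV\ge0$ for $0\le k\le r$. We average $U$ over the simplex
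\[
S=\{z\in\R^r:\Sigma z=-\xi,\ z_i\le-2\sqrt\xi\text{ for all }i\}.
\]
In the coordinates $z_1,\dots,z_{r-1}$, its volume is $|S|\sim\xi^{r-1}/(r-1)!$. For $r=1$ it is a point of mass one. Put $\bar U(y)=|S|^{-1}\int_SU(z+y)\,dz$, which is eventually defined on every bounded subset of $\R^r$.

For fixed $y_1,\dots,y_{r-1}$, the map $(z,y_r)\mapsto z+y$ is injective and preserves volume. By Jensen's inequality, for each $b>0$,
\begin{equation}\label{jensen}
\int_{-b}^b\bar U(y)^2e^{\Sigma y}\,dy_r\le\frac1{n^2\alpha|S|}\int_\Omega G^2=A_\infty+o(1),
\end{equation}
uniformly for bounded $y_1,\dots,y_{r-1}$. So a subsequence of $\bar U$ converges weakly in $L_{2,\mathrm{loc}}(\R^r)$.

Fix $v$ with $\Sigma v=0$. The same change of variables and the Cauchy--Schwarz inequality bound the squared local $L_2$-norm of $\bar U(\cdot+v)-\bar U$ by a constant times $|S\triangle(S+v)|/|S|$, which tends to zero. Hence the limit has the form $\Phi_\infty(\Sigma y)$. Write $\Phi_\infty=1-e^u+\Psi$. Then $\Psi(\Sigma y)$ is a weak limit of averages of translates of $V$, so
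\[
\Psi^{(k)}(\Sigma y)=\partial_1\cdots\partial_k\big[\Psi(\Sigma y)\big]\ge0\qquad(0\le k\le r).
\]
Thus $\Psi\in\mathcal C_r$. Integrate (\ref{jensen}) over $[0,1]^{r-1}$, use weak lower semicontinuity, and let $b\to\infty$. This gives $A_\infty\ge\int\Phi_\infty^2e^udu\ge c_r$.

\pf{Proof of Theorem \ref{th:worst}} The lower bounds are the case $m=0$ of Theorem \ref{th:col}. For the upper bounds, take $g$ from (\ref{gdef}) with $r=d$, and put $g_P=n^{-1}P*g$. This is an average of translates of $g$. So it has the same integral, satisfies the same pointwise and $L_1$ bounds, and obeys
\[
\|P-g_P\|=\|n^{-1}P*(n\delta_0-g)\|\le\|n\delta_0-g\| .
\]
The preceding proof applies with $g_P$ in place of $g$, uniformly in $P$. Finally, $N=o(n^3)$ implies $L^{d-1}=o(H_d(n,N))$.

\pf{Proof of Theorem \ref{th:rand}} (1) Apply Chernoff's bound to the dyadic boxes of volume at least $1/(2n)$. Every smaller dyadic box lies in one of these with volume at most $1/n$. So, with probability tending to one, $P(R)\le K(1+n|R|)$ for all dyadic $R$, where $K=O(\log n)$. For $M\ge2Kn$, an $M$-overfull box then has $|R|<2K/M$ and $P(R)\le2K$. Hence
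\[
\Lambda(P,M)\le2Kn\sum_{j:\ 2^{-|j|}<2K/M}2^{-|j|}\lesssim\frac{K^2n}{M}(\log M)^{d-1},
\]
and Theorem \ref{th:box} gives the claim.

(2) We construct a function of mean zero that is large on $P$ on average and is nowhere very negative. Let $c'>0$ be a small constant. Choose the integer $J$ so that
\[
\tfrac12c'\alpha^2(\log n)^{d-2}<n2^{-J}\le c'\alpha^2(\log n)^{d-2}.
\]
Then $J=\log_2n+O(\log\log n)$. Fix a smooth even function $\theta$, supported in $(-1/2,1/2)$, with $\theta(0)=1$ and $\int\theta=0$. On $[-1/2,1/2)^d$ put
\[
\Theta(x)=\sum_{|j|=J}\prod_i\theta(2^{j_i}x_i),\qquad f=\Theta*P,\qquad b=\Theta(0)\asymp J^{d-1}.
\]

Let $a_i\ge0$ be the largest integer with $2^{a_i}|x_i|\le1/2$, and let $k=\sum_ia_i-J$. A nonzero term of $\Theta(x)$ has $j_i\le a_i$ for all $i$, so $k\ge0$. A negative term also has $a_i-j_i=O(1)$ for some $i$. Counting these indices gives
\[
|\Theta|\lesssim(1+k)^{d-1},\qquad
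\Theta_-\lesssim\min(1+k,J)^{d-2}\le(1+k)J^{d-3},
\]
where $\Theta_-$ is the negative part. The set of $x$ with a given $k$ has volume $O((J+k)^{d-1}2^{-J-k})$.

Put $y=\alpha b/8$ and $s=10dJ/y\asymp J^{2-d}/\alpha$. For small $c$, the condition $N\le cn\log n$ gives $s\Theta_-\le(1+k)/2$ wherever $\Theta\ne0$. Since $e^{1/2}<2$, summation over $k$ yields
\begin{equation}\label{moment}
\int\Theta^2e^{s\Theta_-}\lesssim2^{-J}J^{d-1}.
\end{equation}
We have $e^{-z}\le1-z+z^2e^{z_-}$ and $\int\Theta=0$. Therefore, for small $c'$ and each $x$,
\[
\Pr\big(f(x)<-y\big)\le\exp\big(-sy+Cs^2n2^{-J}J^{d-1}\big)\le e^{-9dJ}.
\]
The Lipschitz constant of $f$ is at most $n^3$ for large $n$. A union bound over a grid of mesh $n^{-4}$ shows that $f\ge-2y$ everywhere, with probability $1-o(1)$.

The variable $\int f\,dP$ has mean $nb$ and variance at most $2n^2\int\Theta^2$. By (\ref{moment}), it is at least $nb/2$ with probability $1-o(1)$. On these two events, every $N$-run design $X\supseteq P$ satisfies
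\begin{equation}\label{test}
\int f\,d(X-N\lambda)=\int f\,dX\ge nb/2-2Ny=nb/4 .
\end{equation}

It remains to bound the dual norm of $f$. We have $|\hat\theta(z)|\lesssim\min(|z|,|z|^{-3})$. Put $z_i=2^{-j_i}|h_i|$. The Cauchy--Schwarz inequality with the summable weights $\prod_i\min(z_i,z_i^{-1})$ gives
\[
|\hat\Theta(h)|^2\lesssim4^{-J}\sum_{|j|=J}\prod_i\min(z_i,z_i^{-5}).
\]
Hence $\sum_h|\hat\Theta(h)|^2/w(h)\lesssim2^JJ^{d-1}$. Since $\Ex|\hat P(h)|^2=n$ for $h\ne0$, Markov's inequality gives $\sum_h|\hat f(h)|^2/w(h)\lesssim n2^JJ^{d-1}$ with probability at least $0.95$. By (\ref{norm}), (\ref{test}) and the Cauchy--Schwarz inequality,
\[
\cE(P,N)\gtrsim\frac{n^2b^2}{n2^JJ^{d-1}}\asymp\alpha^2(\log n)^{2d-3}.
\]

\pf{Proof of Proposition \ref{pr:multi}} A design containing $P$ contains each stage, so Theorem \ref{th:col} gives the lower bound. If $N<l\max_in_i$, the trivial bound $\cE(P,N)\lesssim N^2$ suffices. Otherwise write $N=\sum_iN_i$ with $N_i\ge\lfloor N/l\rfloor\ge n_i$. Augment stage $i$ to $N_i$ runs by Theorem \ref{th:col}, take the union, and use the triangle inequality.

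\pf{Proof of Proposition \ref{pr:levels}} The restricted minimum is at least $\cE(P,N)$. If $q_i=q$, a design on the given levels has a Fourier coefficient of modulus $N$ at the frequency with $h_i=q$ and all other entries zero. So the minimum is also $\gtrsim N^2/q^2$.

Conversely, let $X$ attain $\cE(P,N)$. Obtain $X'\supseteq P$ by rounding every coordinate to a nearest level. For a set $B$ in (\ref{arcs}), form $B^+$ and $B^-$ by lengthening or shortening each proper arc by $1/q$ at both ends, so that it may become full or empty. Then $X(B^-)\le X'(B)\le X(B^+)$, and the volumes change by $O(1/q)$. On nonempty sets, the images of $\varpi$ under $B\mapsto B^\pm$ are at most $2^d\varpi$. Hence $\|X'-N\lambda\|\lesssim\|X-N\lambda\|+N/q$.

\end{document}
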